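# PMU-based shaft speed estimation with unknown inertia and damping – Sharp limits on error excursions for small noise and weak excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lorenz-Meyer, Suchantke and Schiffer proved that their observer for a synchronous generator, driven by a phasor measurement unit (PMU), has ultimately bounded errors under small bounded noise. We ask how far any causal estimator can lower the bound on the shaft speed error, and what is gained if the bound may be exceeded $n$ times. Speed, acceleration and parameters lie in known ranges. The results are asymptotic: the guaranteed excitation is weak, the noise is small compared with it and, for the lower bounds, the excitation window is long.

For an explicit scale $B$, we require that, after a settling time, the error never exceeds $pB$ and exceeds $bB$ on at most $n$ intervals of bounded length. We determine the attainable triples $(n,b,p)$ up to boundary cases. Without excursions, the limit is $b=\sqrt2$. One excursion lowers it to $b=1$, which no number of excursions improves, but forces $b(b+p)\ge2\sqrt2$. Two excursions remove this trade-off. The original observer, with a bounded adaptation rate, needs $p\ge2$ for every observer gain.

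## I. Introduction

### A. Motivation

System operators often have to monitor generators whose inertia and damping they do not know. The method of [2], [3] estimates these parameters and the states from PMU data. It combines an algebraic observer with an adaptive speed observer based on dynamic regressor extension and mixing (DREM). In [1], its errors are shown to be ultimately bounded if the regressor is persistently exciting and the noise is small enough.

This leaves open how small the bound can be. A monitoring scheme may also tolerate one or two brief violations if it obtains a tighter bound at all other times. Such an exchange is plausible, because a swing that causes a large speed error also reveals something about the inertia. The difficulty is that the estimator is never told whether it has violated its bound.

For generators, worst-case observer design with known parameters is studied in [4], and statistical identifiability in [5]. Minimax limits for finite model sets and a quadratic criterion are given in [6]. Optimal causal differentiation is treated in [7], [8]. It rests on the inequalities of Landau and Hadamard [9], whose half-line and whole-line constants differ by $\sqrt2$.

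Closest to our question is work on adaptive control. Finite bounds on the number of violations are proved in [10], and [11] solves a scalar problem whose optimal controller incurs at most one identification spike. To our knowledge, the exact relation between the level, height and number of a state estimator's excursions has not been determined.

### B. Contributions

We work with known operating ranges, weak excitation and comparatively small noise. The lower bounds also require a long excitation window. In this regime we prove the following.

1. **One short excursion suffices.** We construct an estimator whose error stays below any level $bB$ with $b>1$ outside a single short interval. With two excursions, the peak can also be kept arbitrarily close to $\sqrt2B$.
2. **These results are sharp.** Every causal estimator needs $b\ge1$ and $p\ge\sqrt2$. These two thresholds come from the classical constants in [9]. If only one excursion is allowed, there is the further obstruction $b(b+p)\ge2\sqrt2$.
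3. **The observer of [1] is not optimal.** If its adaptation rate is bounded, no observer gain gives a uniform ultimate bound asymptotically below $2B$.

We borrow sets of consistent parameters from set-membership estimation [12], parabolic test signals from [7], and the counting of errors separately for each candidate from searching with lies [13].

Section II states the problem, and Section III determines the attainable bounds. Section IV treats the observer of [1], and Section V concludes.

## II. Model of the generator and the measurements

As in [1], we use the flux-decay model

$$
\begin{aligned}
\dot x_1&=x_2,\qquad \dot x_2=a(T_m-T_e-Dx_2),\\
T'_{d0}\dot x_3&=-x_3-(x_d-x_d')I_d+E_f,\\
Ee^{jx_1}&=V_te^{j\theta_t}+(R_s+jx_q)I_te^{j\phi_t},
\end{aligned}\tag{1}
$$

where $I_te^{j\phi_t}=(I_q-jI_d)e^{jx_1}$, $E=x_3+(x_q-x_d')I_d>0$ and $T_e=EI_q$. The states are the rotor angle, the relative shaft speed and the internal voltage. The damping $D$ and the inverse inertia $a=\omega_s/(2H)$ are unknown. The terminal voltage, the field voltage $E_f$ and the mechanical torque $T_m$ are external inputs.

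Let $u=T_m-T_e$. The algebraic stage of [1] supplies $y=\hat x_1$ and $v=\hat T_m-\hat T_e$ with bounded errors. We write these bounds as

$$|y-x_1|\le\epsilon,\qquad |v-u|\le\kappa\epsilon,\tag{2}$$

with a fixed ratio $\kappa>0$. The measurable signals $(y,v)$ on $t\ge0$ are called the *record*.

**Remark 1.** Lower bounds for the record also hold for estimators that use all PMU channels. To see this, fix constants $x_3$, $I_d$ and $T_0$, and set

$$I_q=(T_0-v)/E,\qquad T_m=T_0-v+u,\qquad E_f=x_3+(x_d-x_d')I_d.$$

Define the terminal voltage by the last line of (1). This extends any solution of $\ddot x_1=a(u-D\dot x_1)$ to a solution of (1). Now give both measured phases the error $y-x_1$, report $\hat T_m=T_0$, and report magnitudes and powers exactly. The phase and torque errors are at most $\epsilon$ and $\kappa\epsilon$, and all reported values at time $t$ depend only on $(y(t),v(t))$.

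The DREM procedure uses $\mathcal F=\lambda^2/(s+\lambda)^2$ with $\lambda>0$, and an extension $[\mathcal H_1,\mathcal H_2]^\top$. We assume that each $\mathcal H_i$ is a stable proper rational function, possibly multiplied by a delay, and that

$$\mathcal K:=\big(\mathcal H_2(0)\mathcal H_1-\mathcal H_1(0)\mathcal H_2\big)\mathcal F\not\equiv0.$$

The extension in [3] has these properties. The nominal regressor $\Delta^{\rm nom}$ is the determinant with rows $\big(-\mathcal H_i\mathcal F[x_2],\ \mathcal H_i\mathcal F[u]\big)$, $i=1,2$.

**Definition 1.** Fix $0<\underline a<\overline a$, $0<\underline D\le\overline D$ and $\Omega,U>0$. A *scenario* consists of parameters $a\in[\underline a,\overline a]$ and $D\in[\underline D,\overline D]$, a motion $x_1:\mathbb R\to\mathbb R$ with Lipschitz derivative $x_2$, and a record satisfying (2) with $u=\dot x_2/a+Dx_2$. We require

$$|x_2|\le\Omega,\qquad|\dot x_2|\le aU,\qquad\max_{[t,t+T]}|\Delta^{\rm nom}|\ge\mu\quad\text{for all }t\ge0.\tag{3}$$

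Bounds on accelerations and torques hold almost everywhere.

Since $\Delta^{\rm nom}$ is Lipschitz, the last condition holds for some $T,\mu>0$ exactly when $\Delta^{\rm nom}$ is persistently exciting. It therefore quantifies the hypothesis of [1].

Let $\|\cdot\|_1$ denote the $L_1$ norm of an impulse response, including its Dirac terms. Define

$$
\Gamma=\max_{a,D}\Big(\|(s^2+aDs)\mathcal K\|_1+\kappa a\|\mathcal K\|_1\Big),\qquad
\ell=\frac{2\Omega\Gamma\epsilon}{\mu},\qquad
B=\sqrt{\epsilon U\ell},\tag{4}
$$

where the maximum is over the parameter ranges. We will see that $\ell$ is the width of the unavoidable uncertainty in $a$. The speed scale $B$ is proportional to $\epsilon/\sqrt\mu$.

An *estimator* is any map from the record on $[0,t]$ to $\hat x_2(t)$. It may use all the bounds above. Write $\tilde x_2=\hat x_2-x_2$.

**Definition 2.** Let $n\ge0$ be an integer and $0<b\le p$. An estimator provides the *guarantee* $(n,b,p)$ if there are finite $t_0,\tau_0$ such that, in every scenario:

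- $|\tilde x_2(t)|\le pB$ for all $t\ge t_0$;
- the times $t\ge t_0$ with $|\tilde x_2(t)|>bB$ can be covered by $n$ intervals of length $\tau_0$.

The case $n=0$ is a uniform ultimate bound.

## III. Attainable error bounds under measurement noise

We show that the attainable guarantees are described by

$$
\begin{array}{ll}
n=0:&b\ge\sqrt2,\\
n=1:&b\ge1,\quad p\ge\sqrt2,\quad b(b+p)\ge2\sqrt2,\\
n\ge2:&b\ge1,\quad p\ge\sqrt2.
\end{array}\tag{5}
$$

Throughout, $\mu$ and $\epsilon/\mu$ are sufficiently small, and $o(\cdot)$ refers to both tending to zero. Constants $C$ and $O(\cdot)$ do not depend on $\epsilon$, $\mu$, $T$, the time or the scenario.

### A. Information contained in the record

Put $g=\mathcal F[x_2]$, so that $|g|\le\Omega$ and $|\dot g|,|\ddot g|\le C$. The filters $\tilde{\mathcal H}_i=(\mathcal H_i-\mathcal H_i(0))/s$ have exponentially decaying impulse responses. Expanding the determinant gives

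$$
\begin{aligned}
a\Delta^{\rm nom}&=\mathcal H_2[g]\,\mathcal H_1[\dot g]-\mathcal H_1[g]\,\mathcal H_2[\dot g]\\
&=g\,\mathcal K[\dot x_2]+\tilde{\mathcal H}_2[\dot g]\,\mathcal H_1[\dot g]-\tilde{\mathcal H}_1[\dot g]\,\mathcal H_2[\dot g].
\end{aligned}\tag{6}
$$

**Lemma 1.** *Let $t_0=T+4/\epsilon$. If two scenarios have the same record on $[0,t_0]$, their parameters satisfy*

$$|D-D'|\le C\epsilon\mu^{-2/3},\qquad|a-a'|\le(1+C\mu^{1/3})\,\ell.$$

*Proof.* Put $e=x_1-x_1'$, $m=1/a-1/a'$, $d=D-D'$ and $L=1/\epsilon$. Subtracting the two swing equations yields

$$m\dot x_2+dx_2=\varphi:=u-u'-(\ddot e+a'D'\dot e)/a'.\tag{7}$$

On $[0,t_0]$ we have $|e|\le2\epsilon$ and $|u-u'|\le2\kappa\epsilon$. For $t<0$, these signals are bounded by $C(1+|t|)$. All impulse responses decay exponentially, so inputs older than $L$ contribute $O(\epsilon^2)$ to the filter outputs below. In particular,

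$$|m\dot g+dg|=|\mathcal F[\varphi]|\le C\epsilon\quad\text{on }[L,t_0].$$

Let $W=[2L,t_0-L]$. If $md\ne0$, solve this first-order equation over a time $L$ in its stable direction. On $W$ this gives

$$|dg|\le C\epsilon+\Omega|d|\exp(-|d/m|L)\le C\epsilon+\Omega|m|/L.$$

Hence

$$|dg|\le C\epsilon,\qquad|m\dot g|\le C\epsilon\qquad\text{on }W.\tag{8}$$

If $md=0$, (8) is immediate. By (3), there is $t_*\in[3L,t_0-L]$ with $|\Delta^{\rm nom}(t_*)|\ge\mu$.

Let $G=\max_W|g|$. Taylor's formula with step $\sqrt{G/\Omega}$ gives $|\dot g|\le C\sqrt G$ on $W$. The first line of (6) then implies $\mu\le CG^{3/2}+C\epsilon^2$. Thus $G\ge\mu^{2/3}/C$, and (8) proves the bound on $d$.

For the second bound we may assume $|a-a'|\ge\ell$. Then (8) gives $|\dot g|\le C\mu$ on $W$. At $t_*$, equations (6), (7) and (4) yield

$$a\mu\le\Omega|\mathcal K[\dot x_2]|+C\mu^2,\qquad|\mathcal K[\varphi]|\le2\Gamma\epsilon/a'+C\epsilon^2.$$

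Moreover, $\mathcal K[x_2]=(\mathcal H_2(0)\tilde{\mathcal H}_1-\mathcal H_1(0)\tilde{\mathcal H}_2)[\dot g]=O(\mu)$ there. Applying $\mathcal K$ to (7), we obtain

$$|m|\,a\mu(1-C\mu)\le2\Omega\Gamma\epsilon/a'+C\epsilon\mu^{1/3}.$$

The claim follows from $|a-a'|=aa'|m|$. ∎

Call a scenario *consistent at $t$* if it has the observed record on $[0,t]$. Let $J(t)$ be the smallest closed interval containing the values of $a$ in these scenarios. The intervals $J(t)$ are nested and contain the true value.

Let $\hat D$ be the damping of any scenario consistent at $t_0$. Put $\tau=\mu^{1/3}$ and define

$$
q(t)=\frac{y(t)-y(t-\tau)}\tau,\qquad
r(t)=\mathcal J_\tau[v](t)-\hat D\Big(y(t)-\frac1\tau\int_{t-\tau}^ty\Big),
$$

where $\mathcal J_\sigma[F](t)=\int_0^\sigma(1-t'/\sigma)F(t-t')\,dt'$.

**Lemma 2.** *For $t\ge t_0$, every scenario consistent at $t$ satisfies*

$$x_2(t)=q(t)+a\,r(t)+o(B).\tag{9}$$

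*Furthermore,*

$$
\begin{aligned}
|r(t)|\,|J(t)|&\le\sqrt{8\epsilon U|J(t)|}+o(B),\\
|r(t)|\,|J(t+\tau)|&\le\sqrt{4\epsilon U|J(t+\tau)|}+o(B).
\end{aligned}\tag{10}
$$

*All remainders are uniformly $O(\mu^{1/6}B)$.*

*Proof.* We have $|\mathcal J_\sigma[F]|\le\frac\sigma2\sup|F|$, and integration by parts gives

$$
\mathcal J_\sigma[\dot F](t)=F(t)-\frac1\sigma\int_{t-\sigma}^tF,\qquad
\dot F(t)=\frac{F(t)-F(t-\sigma)}\sigma+\mathcal J_\sigma[\ddot F](t).\tag{11}
$$

Take $F=x_1$ and $\sigma=\tau$. By (2) and Lemma 1, the remainder in (9) is at most

$$2\epsilon/\tau+C\tau\epsilon\mu^{-2/3}+C\epsilon=O(\epsilon\mu^{-1/3})=O(\mu^{1/6}B).$$

Next take two scenarios consistent at $t$. Wherever their records agree, (7) implies

$$|\ddot e+a'D'\dot e|\le M:=U|a-a'|+C\epsilon\mu^{-2/3},$$

where we take $C\ge8$. For $0<\sigma\le\tau$, (11) gives

$$|\dot e(t)|\le4\epsilon/\sigma+M\sigma/2+C\epsilon.$$

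The choice $\sigma=\sqrt{8\epsilon/M}\le\tau$ yields $|\dot e(t)|\le\sqrt{8\epsilon M}+C\epsilon$.

If both scenarios are consistent at $t+\tau$, average (11) with its forward version. This replaces $4\epsilon/\sigma$ by $2\epsilon/\sigma$ and yields $|\dot e(t)|\le\sqrt{4\epsilon M}+C\epsilon$.

Finally, $\dot e(t)=(a-a')r(t)+O(\mu^{1/6}B)$ by (9). Letting $|a-a'|$ approach the length of the respective interval proves (10). ∎

### B. An estimator with a single excursion

**Proposition 1.** *Suppose that $(n,b,p)$ satisfies its inequalities in (5) strictly. Then, for every $T>0$ and all sufficiently small $\mu$ and $\epsilon/\mu$, some estimator provides this guarantee with $t_0=T+4/\epsilon$ and $\tau_0=O(\mu^{1/3})$.*

The estimator remembers for which candidate values of $a$ it has already risked a violation, and favors them afterwards. By (10), the surviving candidates of this kind always lie near one end of $J(t)$, so they can all be protected at once.

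*Proof.* **Normalization.** Fix design constants $b_0>1$ and $\vartheta>1$, and put $\bar B=\vartheta b_0B$. Measure distances on the $a$-axis in units of $\bar\ell=\vartheta b_0^2\ell$. Define

$$\nu(t)=\frac{|J(t)|}{\bar\ell},\qquad\rho(t)=\frac{2\bar B}{\bar\ell\,|r(t)|}\in(0,\infty].$$

The function $\nu$ is nonincreasing, and $\nu\le b_0^{-2}<1$ by Lemma 1. Dividing (10) by $2\bar B$ gives

$$\frac{\nu(t)}{\rho(t)}\le\sqrt{\frac{2\nu(t)}\vartheta}+o(1),\qquad\frac{\nu(t+\tau)}{\rho(t)}\le\sqrt{\frac{\nu(t+\tau)}\vartheta}+o(1).$$

Since $\vartheta>1$, for small $\mu$ we obtain

$$\frac{\nu(t)}{\rho(t)}\le\max\{1,\sqrt{2\nu(t)}\},\tag{12}$$

$$\nu(t+\tau)\le\max\{1/2,\rho(t)^2\}.\tag{13}$$

We use $\hat x_2=q+\hat a\,r$ with $\hat a(t)\in J(t)$. A point of $J(t)$ is *exposed* at $t$ if its distance from $\hat a(t)$ exceeds $\rho(t)/2$. By (9), $|\tilde x_2|\le\bar B+o(B)$ whenever the true value is not exposed.

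**Alarms.** Call $t\ge t_0$ an *alarm* if $\nu(t)>\rho(t)$. At an alarm, (12) gives

$$\nu(t)>1/2,\qquad\rho(t)\ge\sqrt{\nu(t)/2}>1/2.\tag{14}$$

If $t$ and $t'\ge t+\tau$ are alarms, (13) gives $\nu(t')<\nu(t)^2$. Since $1/2<\nu\le b_0^{-2}$ at alarms, there are at most $N=N(b_0)$ alarms with mutual separation at least $\tau$.

Divide $[t_0,\infty)$ into half-open blocks of length $\tau$. A *run* is a maximal sequence of consecutive blocks containing alarms. Each run lasts at most $2N\tau$. Its *review time* is the end of the alarm-free block that follows it.

**The rule.** Before the first review time, and at all times that are not alarms, let $\hat a$ be the midpoint of $J(t)$. At each review time with $\nu>1/2$, declare the left or the right end *guarded*, in such a way that

$$\text{all previously exposed points of }J\text{ lie within }1-\sqrt\nu\text{ of that end.}\tag{15}$$

At alarms in the next run, let $\hat a$ be the point of $J(t)$ at distance $\rho(t)/2$ from its guarded end. If $\nu\le1/2$ at a review time, no further alarm occurs. This rule is causal.

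We prove by induction that (15) can always be met and that no point is exposed in two runs. Consider a review time at which $\nu=\xi^2>1/2$, and say that a point *survives* if it belongs to $J$ at that time. By (13), $\rho(t)\ge\xi$ at every earlier alarm. Note also that the distance from a surviving point to either end of $J(t)$ never increases.

*First run.* A point exposed at $t$ lies within $(\nu(t)-\rho(t))/2\le(1-\xi)/2$ of an end. Suppose that a point exposed on the left at $t_1$ and a point exposed on the right at $t_2$ both survive. By symmetry, let $t_1\le t_2$.

The first point is within $(1-\xi)/2$ of the left end of $J(t_2)$. The second is farther than $(\nu(t_2)+\rho(t_2))/2>\xi$ from it. Their distance therefore exceeds

$$\xi-(1-\xi)/2\ge\xi^2,$$

which is impossible. Hence all surviving exposed points lie near the same end, and (15) can be met.

*Later runs.* Let $\nu_-$ be the value of $\nu$ at the preceding review, and suppose that the left end is guarded. Points exposed in earlier runs lie within $1-\sqrt{\nu_-}<1/2$ of that end. By (14), they are not exposed again.

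A point newly exposed at $t$ is farther than $\rho=\rho(t)$ from the left end. It is thus within $1-\rho\le1-\xi$ of the right end. Since $\nu_->\rho$, its distance from any point of $J(t)$ exposed in an earlier run exceeds

$$\rho-1+\sqrt\rho\ \ge\ \rho^2\ \ge\ \xi^2.$$

The first inequality holds because $1/\sqrt2<\rho<1$ and

$$\rho-\rho^2=\rho(1+\sqrt\rho)(1-\sqrt\rho)\ge1-\sqrt\rho.$$

So old and new exposed points cannot both survive. Guarding the right end if a new one survives, and the left end otherwise, establishes (15).

The true value always survives and is therefore exposed in at most one run. Outside that run, $|\tilde x_2|\le(\vartheta b_0+o(1))B$.

**Peak error.** When $\hat a$ is the midpoint, (9) and (12) bound the error, up to $o(B)$, by

$$\bar B\nu/\rho\le\vartheta B\max\{b_0,\sqrt2\}.$$

At an alarm after the first run, we have $\nu<b_0^{-4}$. Up to $o(B)$, the error is then at most

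$$\bar B(2\nu/\rho-1)\le\bar B(2\sqrt{2\nu}-1)\le\vartheta B\,(2\sqrt2/b_0-b_0).$$

Taking $b_0$ slightly below $b$ and $\vartheta$ close to one proves the case $n=1$. For $n=0$, take $b_0=\sqrt2$, so that no alarm occurs.

**Two excursions.** Keep the same bookkeeping. Before forming $\hat x_2$, project $\hat a$ onto the set of points within distance $\rho/\sqrt2$ of both ends of $J(t)$. By (12), this set contains the midpoint. The error is now always at most $\sqrt2\bar B+o(B)$.

The projection acts only when $\nu/\rho>\beta:=(1+\sqrt2)/2$, and then $\rho<1/\beta$. From $\tau$ time units later onward, (13) gives $\nu\le\beta^{-2}$. Hence (12) gives $\nu/\rho\le\sqrt2/\beta<\beta$. The projection therefore acts only within one interval of length $\tau$ and adds at most one excursion. Taking $b_0$ and $\vartheta$ close to one proves the case $n\ge2$. ∎

### C. Lower bounds for arbitrary estimators

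**Proposition 2.** *Suppose that $(n,b,p)$ violates one of its inequalities in (5). Then, for all sufficiently large $T$ and all sufficiently small $\mu$ and $\epsilon/\mu$, no estimator provides this guarantee, whatever $t_0$ and $\tau_0$ are.*

The obstruction for $n=1$ uses two swings. A moderate swing uses up the excursion of one candidate machine. The estimator must then stay close to that candidate during a second, stronger swing, and so makes a large error for another one.

*Proof.* Fix a small $\zeta>0$. Constants may now depend on $\zeta$ and on the pulse sizes below. Let $(a_*,D)$ attain the maximum in (4).

**Background motion.** There are smooth functions $\alpha,\chi$ with a common period $T_\zeta$ such that $|\alpha|,|\chi|\le1$, the mean of $\chi$ is zero, and

$$\mathcal K[\ddot\alpha+a_*D\dot\alpha+\kappa a_*\chi](0)\ge(1-\zeta)\Gamma.\tag{16}$$

Indeed, each norm in (4) is a supremum over smooth compactly supported test functions bounded by one. Choose nearly optimal ones, and cancel the integral of $\chi$ by a bump at positive times. Let $[-T_1,T_1]$ contain both supports, with $T_1$ larger than the filter delays. Repeating the functions with a sufficiently long period $T_\zeta>2T_1+2$ gives (16), by exponential decay.

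Let $\epsilon_1,\Omega_1,U_1$ be $(1-\zeta)$ times $\epsilon,\Omega,U$, and put

$$
A=\frac{\mu}{(1-\zeta)^3\Omega\Gamma},\quad h=\sqrt{\frac A{U_1}},\quad
\ell_1=\frac{2\epsilon_1}A=(1-\zeta)^4\ell,\quad B_1=\frac{\sqrt2\epsilon_1}h=(1-\zeta)^3B.
$$

Choose a subinterval of $[\underline a,\overline a]$ of length $\ell_1$ containing $a_*$, and let $a_0$ be its midpoint. Let $f$ be the periodic solution with mean zero of

$$\ddot f=a_0A(\ddot\alpha+a_*D\dot\alpha+\kappa a_*\chi).$$

**Pulses.** A *pulse of size* $R\ge1$ is a motion $z$ of duration $O(h)$ with $|\ddot z|\le h^{-2}$, consisting of four monotone parts:

1. It moves from rest at $0$ to rest at $-1$.
2. It accelerates with $\ddot z=h^{-2}$ until $z=R-1$. At this *critical instant*, $\dot z=\sqrt{2R}/h$.
3. It brakes to rest at $2R-1$.
4. It returns to rest at $0$.

We allow at most one pulse in each interval $iT_\zeta+[T_1,T_1+1]$, $i\ge0$, and set $z=0$ elsewhere. Note that $\alpha=0$ during pulses.

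**Scenarios.** Put

$$X=\Omega_1t+f+a_0Az,\qquad v=\ddot X/a_0+D\dot X.$$

For constants $\eta,\delta$ with $|\eta|+|\delta|\le1$, define

$$
a=a_0+\frac{\eta\ell_1}2,\qquad x_1=X+\epsilon_1\big(\eta(\alpha+z)+\delta\big)-c,\qquad c=\frac{aD}{s+aD}[\epsilon_1\eta z].\tag{17}
$$

Since the pulses last $O(h)$, we have $c=O(\epsilon h)$, $\dot c=O(\epsilon)$ and $\ddot c=O(\epsilon/h)$. Substituting $\epsilon_1\eta=(a-a_0)A$ into $u=\ddot x_1/a+D\dot x_1$ gives

$$u-v=\frac{\epsilon_1\eta}a\big((a-a_*)D\dot\alpha-\kappa a_*\chi\big).$$

Thus $|u-v|\le(\kappa+O(\ell))\epsilon_1\le\kappa\epsilon$. Also $x_2=\Omega_1+o(1)$ and $|\dot x_2|\le aU_1+o(1)$, so the first two conditions in (3) hold.

To check excitation, note that $x_1-\Omega_1t=O(\mu)$. Hence $g=\Omega_1+O(\mu)$ and $\dot g=O(\mu)$. At a multiple of $T_\zeta$, all earlier pulses are older than the filter delays, so $(s^2\mathcal K)[z]=O(h)$. At these times,

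$$\mathcal K[\dot x_2]=\mathcal K[\ddot f]+O(\mu h+\epsilon).$$

By (6) and (16), $\Delta^{\rm nom}\ge\mu/(1-\zeta)-o(\mu)\ge\mu$ there. For $T\ge T_\zeta$, every motion (17) is therefore a scenario, with any $y$ such that $|y-x_1|\le\epsilon$.

For a given $z$, all these scenarios share $v$. They can also share $y=X$ as long as $|\alpha+z|\le1$. At the critical instant of a pulse of size $R$,

$$x_2=\dot X+\eta\sqrt R\,B_1+o(B).\tag{18}$$

Let $\Sigma^\pm$ denote the scenarios with $(\eta,\delta)=\pm(1,0)$. All pulses below are placed after $t_0$. After the last critical instant under consideration, each scenario continues with $y=x_1$.

**The bound $b\ge1$.** Use infinitely many pulses of size $1$. Then $\Sigma^+$ and $\Sigma^-$ share their entire record. By (18), one of them has error at least $B_1-o(B)$ at infinitely many critical instants. Finitely many intervals cannot cover these instants, so $bB\ge B_1-o(B)$.

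**The bound $p\ge\sqrt2$.** Use one pulse of size $2$. The scenarios $\Sigma^\pm$ share their record up to its critical instant, so $pB\ge\sqrt2B_1-o(B)$. If $n=0$, the same holds for $bB$.

For small $\zeta$, these estimates exclude $b<1$, $p<\sqrt2$ and, if $n=0$, also $b<\sqrt2$.

**The trade-off for $n=1$.** Suppose that $b\ge1$ and $b(b+p)<2\sqrt2$. Since $b\le p$, we can choose $R\in(b^2,2]$, and then $\zeta$, such that

$$b<(1-\zeta)^3\sqrt R,\qquad b+p<2(1-\zeta)^3\sqrt{2/R}.\tag{19}$$

Use a pulse of size $R$ and a later pulse of size $2R$, with critical instants $t_1$ and $t_2>t_1+\tau_0$. Add two scenarios $\tilde\Sigma^\pm$ with

$$(\eta,\delta)=\pm(1-2/R,\ 2-2/R),$$

for which $|\eta|+|\delta|=1$. All four scenarios can share $y=X$ up to $t_1$. By (18) and (19), the error at $t_1$ exceeds $bB$ in $\Sigma^+$ or in $\Sigma^-$. Fix that sign.

Apart from the terms $c$, the angles of $\Sigma^\pm$ and $\tilde\Sigma^\pm$ differ by

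$$\pm2\epsilon_1\Big(\frac{\alpha+z+1}R-1\Big).$$

Up to $t_2$ we have $-1\le\alpha+z\le2R-1$, so this difference has modulus at most $2\epsilon_1$. On $(t_1,t_2]$, let $y$ be the mean of the two angles. The two scenarios then share their record up to $t_2$.

At $t_2$, the error in $\Sigma^\pm$ is at most $bB$, because its only excursion contains $t_1$. The error in $\tilde\Sigma^\pm$ is at most $pB$. By (18), however, their speeds differ by

$$\frac2R\sqrt{2R}\,B_1+o(B)=2\sqrt{2/R}\,B_1+o(B),$$

which contradicts (19). ∎

The two propositions give our main result.

**Corollary 1.** *For the scenarios of Definition 1, let $T\to\infty$, $\mu\to0$ and $\epsilon/\mu\to0$. A guarantee $(n,b,p)$ is eventually attainable if its inequalities in (5) hold strictly, and eventually unattainable if one of them fails. In the same limit, the smallest ultimate bound on the error of any estimate of $a$ is $(1+o(1))\,\Omega\Gamma\epsilon/\mu$.*

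For the last statement, the midpoint of $J(t_0)$ has error at most $(1+o(1))\ell/2$ by Lemma 1. Conversely, without pulses, $\Sigma^\pm$ share their entire record while their values of $a$ differ by $(1-\zeta)^4\ell$.

## IV. Comparison with the DREM-based adaptive observer

In our notation, the observer analyzed in [1] is

$$
\dot x_2^I=-(\hat\theta_1+k)\hat x_2+\hat\theta_2v,\qquad\hat x_2=x_2^I+ky,\qquad
\dot{\hat\theta}_i=-\gamma_i\Delta(\Delta\hat\theta_i-\mathcal Z_i).\tag{20}
$$

Here $\hat\theta$ estimates $(aD,a)$. The matrix $\Xi$ has rows $(-s\mathcal H_i\mathcal F[y],\ \mathcal H_i\mathcal F[v])$, and the vector $Z$ has entries $s^2\mathcal H_i\mathcal F[y]$. Then $\Delta=\det\Xi$ and $\mathcal Z=\operatorname{adj}(\Xi)Z$. At the guaranteed excitation level, the adaptation rate is $\gamma_i\mu^2$.

**Proposition 3.** *Fix $\gamma_0>0$ and $p<2$. For all sufficiently large $T$ and all sufficiently small $\mu$ and $\epsilon/\mu$, the observer (20) provides no guarantee $(n,b,p)$. This holds for every initial state, every $k>0$ and all $0<\gamma_i\le\gamma_0/\mu^2$.*

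*Proof.* Suppose that $|\tilde x_2|\le pB$ after $t_0$ in all scenarios. Put $\bar x_2=x_2^I+kx_1-x_2$, so that $\tilde x_2=\bar x_2+k(y-x_1)$. Changing $y$ at one instant does not affect $\bar x_2$. Hence

$$|\bar x_2|\le pB-k\epsilon\qquad\text{for }t\ge t_0.\tag{21}$$

Choose $\zeta$ such that $c_0:=(1-\zeta)^5/2-p^2/8>0$, and choose $R\ge1$ with $c_0\sqrt R>p$. Consider $\Sigma^+$ with one pulse of size $R$. Take $y=X$ before the pulse and $y=x_1+\epsilon$ from its start.

The pair $(X,v)$ is the noise-free, persistently exciting record of a machine with $\theta^0=(a_0D,a_0)$. Before the pulse,

$$\dot{\hat\theta}_i=-\gamma_i\Delta^2(\hat\theta_i-\theta_i^0)$$

up to exponentially decaying filter transients. We can thus place the pulse after $t_0$ and so late that these transients and $\hat\theta-\theta^0$ are $O(\epsilon)$ at its start.

During the pulse, $y-X=O(\epsilon)$. Therefore $\Delta=O(\mu)$ by (6), and $\mathcal Z_i-\Delta\theta_i^0=O(\epsilon)$. Integrating the adaptation law gives

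$$\hat\theta_i-\theta_i^0=O(\epsilon+\gamma_i\mu\epsilon h)=O(B).$$

Also $\hat x_2=\dot X+O(B)$. In the accelerating part of the pulse, (20) and (17) now yield

$$\dot{\bar x}_2=-k\tilde x_2+\ddot X-\dot x_2+O(B)=-k\tilde x_2-\epsilon_1/h^2+O(B).$$

By (21), $\tilde x_2=\bar x_2+k\epsilon\ge2k\epsilon-pB$. So $-k\tilde x_2\le p^2B^2/(8\epsilon)$ for every $k$. Since $\epsilon_1/h^2=(1-\zeta)^5B^2/(2\epsilon)$ and $\epsilon=o(B)$, we obtain

$$\dot{\bar x}_2\le-(c_0-o(1))B^2/\epsilon.$$

This part lasts $\sqrt{2R}\,h\ge2\sqrt R\,\epsilon/B$. Thus $\bar x_2$ decreases by more than $2pB$, which contradicts (21). ∎

The table lists the limiting values in units of $B$.

| Estimator | Excursions $n$ | Level $b$ | Peak $p$ |
|---|---|---|---|
| Observer (20), gains as in Proposition 3 | 0 | at least 2 | at least 2 |
| Optimal | 0 | $\sqrt2\approx1.414$ | $\sqrt2$ |
| Optimal, lowest peak | 1 | $\approx1.117$ | $\sqrt2$ |
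| Optimal, lowest level | 1 | 1 | $2\sqrt2-1\approx1.828$ |
| Optimal | 2 or more | 1 | $\sqrt2$ |

## V. Conclusion

For weak excitation, comparatively small noise and long excitation windows, we have determined how far the shaft speed bound of [1] can be improved. The best uniform ultimate bound is asymptotically $\sqrt2B$. Allowing one short excursion lowers the level to $B$, at the price of a peak of $(2\sqrt2-1)B$. A second excursion restores the peak $\sqrt2B$, and further excursions gain nothing.

The estimator that attains these limits knows the noise and excitation bounds and uses the whole past record. We do not claim an efficient implementation. The lower bounds treat the terminal voltage as a free input, so a known network model might permit smaller errors.
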